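# On the price of truncating the multilinear singular value decomposition sequentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vannieuwenhoven, Vandebril and Meerbergen asked whether the sequentially truncated multilinear singular value decomposition (ST-MLSVD), in its best processing order, is always at least as accurate as the classical truncation (T-MLSVD). They found a tensor on which its squared error is 1.2% larger. We determine the exact worst case. For tensors of order $d\ge3$, with unrestricted sizes and ranks, the supremum of the ratio of the squared errors is $\lfloor (d+1)^2/4\rfloor/d$. A uniformly random first mode achieves this guarantee in expectation. For deterministic choices of the first mode, the optimal guarantee is $d/2$ if the singular values of the unfoldings may be consulted, and $d-1$ if only the sizes and ranks may be. We also classify the multilinear ranks at which some processing order is always at least as accurate as the T-MLSVD. Finally, for sparse tensors whose order is part of the input, it is NP-hard to find a processing order within a factor $d-d^{\delta}$ of the best one, for every fixed $0<\delta<1$.

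**Key words.** tensor, sequentially truncated multilinear singular value decomposition, higher-order singular value decomposition, processing order, worst-case analysis

**AMS subject classifications.** 15A69, 65F99, 68Q17

## 1. Introduction

We consider the approximation of $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ by a tensor of multilinear rank at most $\mathbf r=(r_1,\dots,r_d)$. The T-MLSVD, or T-HOSVD, of De Lathauwer, De Moor and Vandewalle [4] computes every factor matrix from $\mathcal A$. The ST-MLSVD, or ST-HOSVD, visits the modes in an order $\mathbf p$ and computes each factor matrix from what the earlier truncations have left. It was suggested by Andersson and Bro [1], and formalized and analyzed by Vannieuwenhoven, Vandebril and Meerbergen [10, 11]. Let $\bar E$ and $\hat E_{\mathbf p}$ denote the respective *squared* Frobenius errors. We seek the smallest constant $\gamma$ such that

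$$\min_{\mathbf p}\hat E_{\mathbf p}\le\gamma\,\bar E \tag{1.1}$$

for all tensors of order $d$ and all ranks.

Inequality (1.1) with $\gamma=1$ is Conjecture 6.1 of [10]. That report refutes it with a $2\times2\times2\times2$ tensor, the worst of ten million random samples, whose ratio is $1.012$. It also proves the inequality for third-order tensors when one mode is truncated to rank one. Da Silva, Comon and de Almeida [3] obtained a similar comparison for a related rank-one method.

In general, the squared error of either truncation is within a factor $d$ of the optimum [7], so (1.1) holds with $\gamma=d$. The closest work to ours is by Fahrbach and Ghadiri [6], who showed that this quasi-optimality factor is sharp for both algorithms. On their extremal tensor for the ST-MLSVD, however, the two algorithms return the same approximation. To our knowledge, the constant in (1.1) had not been located more precisely than between $1.012$ and $d$. Since the standard error bounds do not depend on $\mathbf p$, the order is usually selected by its cost [9, 10].

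We prove that the following constants are optimal for every $d\ge3$, when sizes and ranks are unrestricted.

| Choice of the processing order | Optimal bound on $\hat E_{\mathbf p}/\bar E$ |
|---|---|
| First mode determined by the sizes and ranks | $d-1$ |
| First mode determined by these and the singular values of the $d$ unfoldings | $d/2$ |
| First mode uniformly random (expected error) | $\gamma_d:=\lfloor (d+1)^2/4\rfloor/d$ |
| Best of all $d!$ orders | $\gamma_d$ |

Thus $\gamma_3=4/3$, $\gamma_4=3/2$, and $\gamma_d\sim d/4$. No constant independent of $d$ repairs the conjecture. Moreover, in this worst-case comparison, an exhaustive search over all orders is no better than one random choice.

Section 2 fixes the definitions. The upper bounds are proved in Section 3, and the matching tensors are constructed in Section 4. There we also show that the ratio grows linearly in $d$ already at rank $(2,\dots,2)$. In Section 5, we determine all multilinear ranks at which the conjecture is true. Section 6 concerns the complexity of finding a good order, and Section 7 contains our conclusions.

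Tensors are written in calligraphic letters, matrices in capitals and vectors in bold. As in [10], a bar refers to the T-MLSVD and a hat to the ST-MLSVD. We write $[d]=\{1,\dots,d\}$ and use $\|\cdot\|$ for the Frobenius norm. Throughout, $d\ge3$ and $1\le r_k\le n_k$.

## 2. Preliminaries

**2.1. The two truncations.** Let $\mathcal X_{(k)}$ be the mode-$k$ unfolding of $\mathcal X$, and let $G_k(\mathcal X):=\mathcal X_{(k)}\mathcal X_{(k)}^T$. The symbol $\pi_k$ denotes multiplication in mode $k$ by an orthogonal projector of rank $r_k$, and $\pi_k^\perp:=1-\pi_k$. Projectors in different modes commute. By the Eckart–Young theorem,

$$\tau_k(\mathcal X):=\min_{\pi_k}\|\pi_k^\perp\mathcal X\|^2$$

is the sum of the $n_k-r_k$ smallest eigenvalues of $G_k(\mathcal X)$. The minimizers project onto dominant invariant subspaces of this matrix.

The T-MLSVD takes a minimizer $\bar\pi_k$ for $\mathcal A$ in each mode and returns $\bar{\mathcal A}=\bar\pi_1\cdots\bar\pi_d\mathcal A$. The ST-MLSVD with order $\mathbf p=\langle p_1,\dots,p_d\rangle$ starts from $\hat{\mathcal A}^0=\mathcal A$. In step $i$, it takes a minimizer $\hat\pi_{p_i}$ for $\hat{\mathcal A}^{i-1}$ and sets $\hat{\mathcal A}^i=\hat\pi_{p_i}\hat{\mathcal A}^{i-1}$. It returns $\hat{\mathcal A}_{\mathbf p}=\hat{\mathcal A}^d$. We put $\bar E=\|\mathcal A-\bar{\mathcal A}\|^2$. By [10, Theorem 5.4],

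$$\hat E_{\mathbf p}:=\|\mathcal A-\hat{\mathcal A}_{\mathbf p}\|^2=\sum_{i=1}^d\tau_{p_i}(\hat{\mathcal A}^{i-1}). \tag{2.1}$$

The Eckart–Young theorem and [10, Theorems 4.2 and 5.5] give

$$\max_k\tau_k(\mathcal A)\le E\le\sum_k\tau_k(\mathcal A)\qquad\text{for } E=\bar E\text{ and every }E=\hat E_{\mathbf p}. \tag{2.2}$$

Any two of these errors are therefore within a factor $d$ of each other.

Ties between singular values may be resolved arbitrarily, except that we take $\hat\pi_{p_1}=\bar\pi_{p_1}$, as both come from the same SVD. None of our examples relies on a tie. We call $(\mathcal A,\mathbf r)$ *regular* if, in every step of every order, all retained eigenvalues strictly exceed all discarded ones. The errors are then continuous near $\mathcal A$, so strict inequalities between them persist on an open set.

**2.2. Tensors with free support.** A tensor has *free support* if the positions of any two of its nonzero entries differ in at least two modes. The next property is well known; see, e.g., [2]. The examples in [6] are also based on it.

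**Property 2.1 (Diagonal Gram matrices).** *If $\mathcal X$ has free support, then $G_k(\mathcal X)$ is diagonal. Its $i$th diagonal entry is the sum of the squares of the entries whose mode-$k$ index is $i$.*

Indeed, each column of $\mathcal X_{(k)}$ has at most one nonzero entry. In the absence of a tie, truncation in mode $k$ sets the $n_k-r_k$ slices of smallest norm to zero. The result again has free support.

## 3. Error bounds with respect to the truncated MLSVD

The T-MLSVD projectors split $\mathcal A$ into $2^d$ mutually orthogonal blocks. For $S\subseteq[d]$, let

$$w_S:=\Big\|\prod_{k\in S}\bar\pi_k^\perp\prod_{k\notin S}\bar\pi_k\,\mathcal A\Big\|^2 .$$

Then $\bar E=\sum_{S\neq\emptyset}w_S$ and $\tau_k(\mathcal A)=\sum_{S\ni k}w_S$. The following lemma refines the proof of [10, Theorem 5.5] by keeping the projector that the two algorithms share.

**Lemma 3.1.** *If $p_1=j$, then*

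$$\hat E_{\mathbf p}\le\sum_{S\ni j}w_S+\sum_{S\not\ni j}|S|\,w_S. \tag{3.1}$$

*Proof.* The first term of (2.1) is $\sum_{S\ni j}w_S$. Let $k=p_i$ with $i\ge2$. The projectors $\hat\pi_{p_2},\dots,\hat\pi_{p_{i-1}}$ commute with $\bar\pi_k^\perp$ and do not increase the norm. Hence

$$\tau_k(\hat{\mathcal A}^{i-1})\le\|\bar\pi_k^\perp\hat{\mathcal A}^{i-1}\|^2\le\|\bar\pi_k^\perp\bar\pi_j\mathcal A\|^2=\sum_{S\ni k,\ S\not\ni j}w_S. \tag{3.2}$$

Summing over $k\ne j$ gives the result. ∎

**Theorem 3.2 (Error bounds).** *For every tensor and rank, and however $p_2,\dots,p_d$ are chosen, the following hold.*

*(a) For any $p_1$, we have $\hat E_{\mathbf p}\le(d-1)\bar E$.*

*(b) If $p_1$ maximizes $\tau_k(\mathcal A)$ over $k$, then $\hat E_{\mathbf p}\le\frac d2\bar E$.*

*(c) If $p_1$ is uniformly random, then $\mathbb E[\hat E_{\mathbf p}]\le\gamma_d\bar E$. In particular, $\min_{\mathbf p}\hat E_{\mathbf p}\le\gamma_d\bar E$.*

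*Proof.* In (3.1), $w_\emptyset$ has coefficient zero, and every other coefficient is at most $d-1$. This proves (a).

For (b), let $\tau=\tau_{p_1}(\mathcal A)$. If $\tau\le\bar E/2$, then (2.2) gives $\hat E_{\mathbf p}\le d\tau\le d\bar E/2$. Otherwise, (3.1) gives

$$\hat E_{\mathbf p}\le\tau+(d-1)(\bar E-\tau)=(d-1)\bar E-(d-2)\tau\le d\bar E/2 .$$

For (c), average (3.1) over $j$. A set of size $s$ receives the coefficient

$$\frac{s+(d-s)s}{d}=\frac{s(d+1-s)}{d}\le\gamma_d,$$

which vanishes for $s=0$. ∎

## 4. Sharpness of the error bounds

To match Theorem 3.2(c), one tensor must make (3.2) nearly an equality for every choice of the first mode. Each first truncation has to redirect all later truncations to new subspaces, and the parts discarded in these later steps must not overlap. We arrange this in a combinatorial model.

**4.1. From hypergraphs to tensors.** A *system* consists of disjoint finite vertex sets $V_1,\dots,V_d$, an integer $t$ with $1\le t<\min_k|V_k|$, and a finite list of edges. An *edge* is a set containing at most one vertex from each $V_k$, and it may be listed repeatedly. An edge with one vertex is a *loop*. The *degree* of a vertex is the number of remaining edges that contain it.

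*Processing mode $k$* means deleting the $t$ vertices of $V_k$ of smallest current degree, along with all edges containing them. The system is *tie-free* if these vertices are uniquely determined in every step of every order. Let $\hat N_{\mathbf p}$ be the number of edges deleted when the modes are processed in the order $\mathbf p$. Let $\bar N$ be the number deleted when the vertices in every mode are selected by their initial degrees.

**Lemma 4.1 (Realization).** *Consider a tie-free system with $L$ edges, and a prime $q>\max\{2L,d\}$. There is a regular pair $(\mathcal A,\mathbf r)$, with $n_k=q(|V_k|+1)$ and $r_k=n_k-qt$, such that*

$$\bar E=q\bar N\qquad\text{and}\qquad\hat E_{\mathbf p}=q\hat N_{\mathbf p}\quad\text{for all }\mathbf p.$$

*The tensor has $q(2L+1)$ entries equal to one, and all others are zero. The spectrum of $G_k(\mathcal A)$ depends only on $q$, $L$ and the initial degrees in $V_k$.*

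*Proof.* Append $L+1$ empty edges, and number the edges $c=0,\dots,2L$. Let $v_k(c)$ be the vertex of edge $c$ in $V_k$, or the symbol $*$ if there is none. Index mode $k$ by $(V_k\cup\{*\})\times\mathbb Z_q$. For each edge $c$ and each $i\in\mathbb Z_q$, place a one at

$$\big((v_1(c),\,i+c),\ (v_2(c),\,i+2c),\ \dots,\ (v_d(c),\,i+dc)\big).$$

If the positions for $(c,i)$ and $(c',i')$ agree in two modes $k\ne l$, then $(k-l)(c-c')\equiv0\pmod q$. This forces $c=c'$, and then $i=i'$. Distinct pairs thus give positions that differ in at least $d-1\ge2$ modes, and the support is free.

Suppose that the entries belonging to some of the original edges have been set to zero. By Property 2.1, the mode-$k$ Gram matrix is diagonal. Each remaining edge containing $v$ contributes exactly one entry to the slice $(v,s)$, for each $s\in\mathbb Z_q$. The diagonal entry at $(v,s)$ is therefore the current degree of $v$. The entry at $(*,s)$ counts the remaining edges that miss $V_k$. It is at least $L+1$, which exceeds every degree.

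Consequently, the $qt$ discarded slices are exactly those of the $t$ vertices of smallest degree, and there is no tie. Discarding them removes the $q$ entries of every deleted edge, and nothing else. All claims follow. ∎

**4.2. The best processing order.** The next theorem is our main result. It also covers the higher-order orthogonal iteration (HOOI) [5], which repeatedly replaces a projector $\pi_k$ by a minimizer for $\prod_{l\ne k}\pi_l\,\mathcal A$. The idea of transferring a lower bound to HOOI through a fixed point is taken from [6].

**Theorem 4.2 (The constant $\gamma_d$ is sharp).** *For every $d\ge3$ and $\eta>0$, there are a cubic tensor $\mathcal A$ with entries in $\{0,1\}$ and a rank $\mathbf r=(r,\dots,r)$ such that $(\mathcal A,\mathbf r)$ is regular, $\bar E>0$, and*

$$\hat E_{\mathbf p}>(\gamma_d-\eta)\,\bar E\qquad\text{for every order }\mathbf p.$$

*Moreover, the ST-MLSVD projectors of every order form a fixed point of HOOI.*

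*Proof.* Let $m=\lceil d/2\rceil$, and let $M$ be a positive integer. Let $\mathcal F$ consist of $M$ copies of every $m$-element subset of $[d]$ and two copies of every singleton. Copies are treated as distinct members. For any $j\neq k$, the number of members containing $k$ and the number containing $k$ but not $j$ are, respectively,

$$a=M\binom{d-1}{m-1}+2\qquad\text{and}\qquad b=M\binom{d-2}{m-1}+2 .$$

The ratio of the two binomial coefficients is $(d-1)/(d-m)\le2$. Therefore,

$$a\le2b-2. \tag{4.1}$$

Define a system with $t=b$ and

$$V_k=\{x_{k,1},\dots,x_{k,b}\}\cup\{y_{k,S}: S\in\mathcal F,\ k\notin S\}.$$

It has $b-1$ loops at each vertex $y_{k,S}$, and the edges

$$e_{S,i}=\{x_{k,i}:k\in S\}\cup\{y_{k,S}:k\notin S\},\qquad S\in\mathcal F,\quad1\le i\le b.$$

Initially, every $x$-vertex has degree $a$ and every $y$-vertex has degree $2b-1$. By (4.1), selection by initial degrees picks exactly the $x$-vertices. This deletes every $e_{S,i}$ and no other edge, so $\bar N=b|\mathcal F|$.

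Now take any order, and let $j=p_1$. The first step deletes the vertices $x_{j,i}$, and with them the $ab$ edges $e_{S,i}$ with $j\in S$. In each mode $k\ne j$, the degrees become

$$\deg x_{k,i}=b,\qquad\deg y_{k,S}=\begin{cases}b-1&\text{if }j\in S,\\2b-1&\text{if }j\notin S.\end{cases} \tag{4.2}$$

Exactly $b$ members of $\mathcal F$ contain $j$ but not $k$. Processing mode $k$ thus deletes precisely the vertices $y_{k,S}$ with $j\in S$. Only loops remain at these vertices, so the degrees in the other modes do not change. It follows that the system is tie-free, and that

$$\hat N_{\mathbf p}=ab+(d-1)\,b\,(b-1)$$

for every order. Apply Lemma 4.1. Since $|\mathcal F|=M\binom dm+2d$, we obtain, as $M\to\infty$,

$$\frac{\hat E_{\mathbf p}}{\bar E}=\frac{a+(d-1)(b-1)}{|\mathcal F|}\longrightarrow\frac md+\frac{m(d-m)}d=\gamma_d .$$

It remains to examine an HOOI update. The update in mode $k$ selects vertices by their degrees after the deletions in all other modes. For $k\ne j$, these degrees are (4.2), so the projector is unchanged. For $k=j$, the other modes have deleted only vertices $y_{l,S}$ with $j\in S$. Every vertex $y_{j,S}$ has $j\notin S$, and thus keeps its degree $2b-1$. Every $x_{j,i}$ has degree at most $a<2b-1$. This projector is unchanged as well. ∎

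On these tensors, running HOOI from all $d!$ sequential truncations does nothing to close the gap to the plain T-MLSVD.

**4.3. Deterministic rules for the first mode.** The heuristic in [10] orders the modes by the ratios $n_k/r_k$. The first part of the next theorem applies to it.

**Theorem 4.3 (The constants $d-1$ and $d/2$ are sharp).** *Let $d\ge3$ and $\eta>0$, and fix a deterministic rule for choosing $p_1$.*

*(a) If the rule uses only the sizes and ranks, then $\hat E_{\mathbf p}>(d-1-\eta)\bar E$ on some regular pair.*

*(b) If it uses only the sizes, the ranks and the singular values of the $d$ unfoldings, then $\hat E_{\mathbf p}>(d/2-\eta)\bar E$ on some regular pair.*

*Both statements hold for all choices of $p_2,\dots,p_d$.*

*Proof.* Let $V_k=\{x_k,y_k\}$ and $t=1$. For integers $M\ge1$ and $s\ge2$, take

- $M+1$ copies of $\{x_2,\dots,x_d\}$;
- $s$ copies of $\{x_1,y_2,\dots,y_d\}$;
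- $M+s$ loops at $y_1$, and $M$ loops at each $y_k$ with $k\ge2$.

Initially, $\deg x_1=s$, $\deg x_k=M+1$ for $k\ge2$, and $\deg y_k=M+s$ for all $k$. Hence $\bar N=M+1+s$.

If $p_1\neq1$, the first step reduces the degrees of $x_2,\dots,x_d$ to zero, and every step deletes an $x$-vertex without a tie. If $p_1=1$, the first step reduces $\deg y_k$ to $M<\deg x_k$ for all $k\ge2$. Each later step then deletes $M$ loops, so $\hat N_{\mathbf p}=s+(d-1)M$. The system is tie-free, and Lemma 4.1 yields a cubic tensor with equal ranks.

For $s=2$ and $p_1=1$, the ratio $\hat E_{\mathbf p}/\bar E$ tends to $d-1$ as $M\to\infty$. For $s=M+1$ and $p_1=1$, it tends to $d/2$, and all unfoldings have the same singular values. In each case, permuting the modes of the tensor does not change the data seen by the rule. We may therefore move mode 1 to the position that the rule selects. ∎

*Example.* The largest possible gain from sequential truncation can be found in the same way. By (2.2), $\bar E\le d\hat E_{\mathbf p}$. Take $t=1$ and $V_k=\{x_k\}\cup\{y_{k,j}:j\ne k\}$. Use one loop at each $y$-vertex and, for each $j$, $M\ge2$ copies of $\{x_j\}\cup\{y_{k,j}:k\ne j\}$. Then $\bar N=dM$. An order starting with $j$ deletes $x_j$ and then the vertices $y_{k,j}$, so $\hat N_{\mathbf p}=M+d-1$. Thus $\min_{\mathbf p}\hat E_{\mathbf p}/\bar E$ has infimum $1/d$ and supremum $\gamma_d$. ♦

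**4.4. Small multilinear rank.** The tensors in Theorem 4.2 are large. Linear growth in $d$, with a smaller constant, needs only three indices per mode.

**Theorem 4.4 (Linear growth at rank two).** *Let $d\ge12$ be a multiple of 6. There is a symmetric tensor in $\mathbb R^{3\times\cdots\times3}$, regular at rank $(2,\dots,2)$, for which $\hat E_{\mathbf p}>\frac d{22}\bar E$ in every order.*

*Proof.* Regard positions as words of length $d$ in the letters $x,y,z$, and call the square of an entry its weight. Take nonnegative entries supported on three types of words:

1. those with $d/3$ letters $x$ and all others $y$, with equal weights summing to 60;
2. those with $d/6$ letters $x$ and all others $z$, with equal weights summing to 180;
3. those with one letter $y$ and all others $z$, with weight 11 each.

Two words of the same type are rearrangements of each other. Words of different types differ by at least two in their number of letters $x$. The support is therefore free, and each truncation discards the lightest slice.

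Initially, the slices $x$ and $y$ have weights 50 and 51, and the slice $z$ has weight at least 150. The T-MLSVD discards $x$ in every mode, so $\bar E=240$.

The first sequential step also discards $x$. Put $\rho=d/(d-1)$. In any other mode, the slice $x$ now has weight $\frac{40}3\rho$ from type 1 and $25\rho$ from type 2, which exceeds 38 in total. The slice $y$ has weight $40-\frac{40}3\rho+11<38$. The slice $z$ has weight $150-25\rho>100$ from type 2 alone. Hence the second step discards $y$, leaving a total weight $\frac{40}3\rho$ of type 1.

From then on, the slice $y$ has weight at most $11+\frac{40}3\rho<25\rho$ in each unprocessed mode. Discarding it removes no word of type 2. By induction, every later step discards $y$. Thus $\hat E_{\mathbf p}\ge50+11(d-1)>11d>\frac d{22}\bar E$. ∎

## 5. Multilinear ranks at which the conjecture holds

Call $\mathbf r$ *admissible* if $r_k\le\prod_{l\ne k}r_l$ for all $k$. These are exactly the multilinear ranks of nonzero tensors. The condition is necessary by the shape of the unfoldings of the core. It is sufficient because, for each $k$, full row rank of the mode-$k$ unfolding is then a nonempty Zariski-open condition on $\mathbb R^{r_1\times\cdots\times r_d}$.

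**Theorem 5.1 (Classification).** *Let $d\ge3$, and let $\mathbf r$ be admissible.*

*(a) If $d=3$ and $r_l=r_jr_k$ with $\{j,k,l\}=\{1,2,3\}$, then $\hat E_{\langle j,k,l\rangle}\le\bar E$ for every tensor.*

*(b) In all other cases, there is a regular pair $(\mathcal A,\mathbf r)$, with $n_k=r_k+\binom d2$, for which $\bar{\mathcal A}$ is the unique best approximation of multilinear rank at most $\mathbf r$, and $\hat E_{\mathbf p}>\bar E$ in every order.*

Part (a) is a simple extension of [10, Theorem 6.2], which covers the admissible ranks $(1,r,r)$. Part (b) shows that no further extension is possible.

In this section, $\mathbb R^{r_k}$ is identified with the span of the first $r_k$ coordinates of $\mathbb R^{n_k}$, and $\pi_k$ projects onto it. We need a case of the standard fact that a point of a smooth manifold remains the nearest point after a small normal displacement. We prove it directly.

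**Lemma 5.2.** *Let $\mathcal H=\pi_1\cdots\pi_d\mathcal H$ have multilinear rank $\mathbf r$. Suppose that $\pi_1\cdots\pi_d\mathcal B=0$ and $\mathcal H_{(k)}\mathcal B_{(k)}^T=0$ for all $k$. For all sufficiently small $\epsilon>0$, the tensor $\mathcal H$ is the unique best approximation of multilinear rank at most $\mathbf r$ to $\mathcal H+\epsilon\mathcal B$.*

*Proof.* Let $\mathcal C=\mathcal H+\mathcal D$ have multilinear rank at most $\mathbf r$. If $\|\mathcal D\|$ is small, the first $r_k$ rows of $\mathcal C_{(k)}$ form a matrix whose $r_k$th singular value is bounded away from zero. The other rows have norm $O(\|\mathcal D\|)$ and are linear combinations of these. Hence

$$\mathcal C=(I+Z_1,\dots,I+Z_d)\cdot\mathcal C_0,$$

where $\|Z_k\|=O(\|\mathcal D\|)$ and $\mathcal C_0=\pi_1\cdots\pi_d\mathcal C=\mathcal H+O(\|\mathcal D\|)$. Expanding the multilinear multiplication gives

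$$\mathcal D=(\mathcal C_0-\mathcal H)+\sum_k(I,\dots,Z_k,\dots,I)\cdot\mathcal H+O(\|\mathcal D\|^2).$$

By the hypotheses, $\mathcal B$ is orthogonal to every term except the remainder. Thus $|\langle\mathcal B,\mathcal D\rangle|\le\kappa\|\mathcal D\|^2$ for small $\|\mathcal D\|$, with $\kappa$ depending only on $\mathcal H$ and $\mathcal B$. By the Cauchy–Schwarz inequality, enlarging $\kappa$ makes this valid for all such $\mathcal C$. Finally,

$$\|\mathcal H+\epsilon\mathcal B-\mathcal C\|^2\ge\epsilon^2\|\mathcal B\|^2+(1-2\epsilon\kappa)\|\mathcal D\|^2,$$

which proves the claim when $2\epsilon\kappa<1$. ∎

*Proof of Theorem 5.1.* In case (a), the mode-$l$ unfolding has rank at most $r_jr_k=r_l$ after two steps, so the third step discards nothing. By (3.2), the first two steps discard at most $\sum_{S\cap\{j,k\}\ne\emptyset}w_S\le\bar E$.

For (b), fix $\mathcal H\in\mathbb R^{r_1\times\cdots\times r_d}$ of multilinear rank $\mathbf r$. In mode $k$, label the $\binom d2$ additional standard basis vectors $\mathbf f_k^P$ by the pairs $P\subset[d]$.

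For each $P=\{j,k\}$ with $j<k$, choose $W\in\mathbb R^{r_j\times r_k}$ of spectral norm one. If $d=3$ and $l$ is the remaining mode, choose $W$ orthogonal to the $r_l$ mode-$l$ slices of $\mathcal H$. This is possible because $r_l<r_jr_k$. Take unit vectors with $W\mathbf v=\mathbf u$ and $W^T\mathbf u=\mathbf v$. Writing $\mathbf g=\mathbf f_j^P$ and $\mathbf f=\mathbf f_k^P$, put

$$K_P=W+\mathbf u\mathbf f^T-\mathbf g\mathbf v^T+\mathbf g\mathbf f^T .$$

Direct multiplication gives

$$K_PK_P^T=WW^T+\mathbf u\mathbf u^T+2\mathbf g\mathbf g^T,\qquad K_P^TK_P=W^TW+\mathbf v\mathbf v^T+2\mathbf f\mathbf f^T. \tag{5.1}$$

Let $\mathcal B_P$ be the tensor product of $K_P$, placed in modes $j$ and $k$, with the vectors $\mathbf f_l^P$ for $l\notin P$. Set $\mathcal B=\sum_P\mathcal B_P$ and $\mathcal A=\mathcal H+\epsilon\mathcal B$. Since $d\ge3$, we have $\pi_1\cdots\pi_d\mathcal B=0$.

First, we show that the Gram matrices contain no cross terms. If $P\ne Q$, nonzero positions of $\mathcal B_P$ and $\mathcal B_Q$ differ in every mode outside $P\cap Q$, and so in at least two modes. Thus $(\mathcal B_P)_{(l)}(\mathcal B_Q)_{(l)}^T=0$ for all $l$. Nonzero positions of $\mathcal H$ and $\mathcal B_P$ differ in every mode outside $P$. This gives $\mathcal H_{(l)}(\mathcal B_P)_{(l)}^T=0$, unless $d=3$ and $l\notin P$. In that case, the product vanishes by the choice of $W$. The same arguments apply with $\pi_i\mathcal B_P$ in place of each $\mathcal B_P$. Therefore, for all $i$ and $l$,

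$$G_l(\mathcal A)=G_l(\mathcal H)+\epsilon^2\sum_PG_l(\mathcal B_P),\qquad G_l(\pi_i\mathcal A)=G_l(\mathcal H)+\epsilon^2\sum_PG_l(\pi_i\mathcal B_P). \tag{5.2}$$

Next, we identify the T-MLSVD. Each $G_l(\mathcal B_P)$ is either one of the matrices in (5.1) or a multiple of $\mathbf f_l^P(\mathbf f_l^P)^T$. Hence $\mathbb R^{r_l}$ is invariant under $G_l(\mathcal A)$. As $G_l(\mathcal H)$ is positive definite on this subspace and zero on its complement, the subspace is dominant for small $\epsilon$. Thus $\bar\pi_l=\pi_l$ and $\bar{\mathcal A}=\mathcal H$. By Lemma 5.2, this is the unique best approximation. The pair $(\mathcal H,\mathbf r)$ is regular, and hence so is $(\mathcal A,\mathbf r)$ for small $\epsilon$.

Finally, take any order, and let $P=\{p_1,p_2\}=\{j,k\}$ with $j<k$. Only the term $\mathcal B_P$ involves the basis vectors labelled $P$. If $p_1=j$, the first step changes $K_P$ into $W+\mathbf u\mathbf f^T$, and (5.2) gives

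$$\mathbf f^TG_k(\pi_j\mathcal A)\,\mathbf v=\epsilon^2 .$$

If $p_1=k$, it changes $K_P$ into $W-\mathbf g\mathbf v^T$, and $\mathbf g^TG_j(\pi_k\mathcal A)\mathbf u=-\epsilon^2$. In both cases, $\mathbb R^{r_{p_2}}$ is not invariant under the Gram matrix of the second step. That step therefore selects a different subspace of the same dimension. Since the mode-$p_2$ vectors of $\mathcal H$ span $\mathbb R^{r_{p_2}}$, we get $\hat{\mathcal A}_{\mathbf p}\ne\mathcal H$. Uniqueness of the best approximation yields $\hat E_{\mathbf p}>\bar E$. ∎

*Example.* At rank $(2,2,2)$, one additional index suffices. Let $\mathcal A\in\mathbb R^{3\times3\times3}$ be symmetric with

$$a_{111}=a_{222}=1,\qquad a_{123}=a_{133}=a_{233}=\epsilon,\qquad a_{333}=-2\epsilon,$$

and with zeros at all positions not obtained from these by symmetry. Let $\mathcal H$ consist of the first two entries. The $(1,3)$ and $(2,3)$ entries of $G_k(\mathcal A)$ equal $\epsilon^2(1+1-2)=0$. For small $\epsilon>0$, the T-MLSVD thus returns $\mathcal H$, which is the unique optimum by Lemma 5.2. The $(1,3)$ entry of $G_k(\pi_j\mathcal A)$ is $\epsilon^2$ for all $j\ne k$, so every sequential truncation is strictly worse.

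No third-order counterexample has a mode of size below three. Such a mode has $r_k=1$ or $r_k=n_k$. In either case, the last step of some order discards nothing, and the proof of part (a) applies. ♦

## 6. Computing a good processing order

In the experiments of [10], the best order is found by enumeration. By (2.2), an arbitrary order is within a factor $d$ of it. For sparse tensors of growing order, essentially nothing better can be guaranteed in polynomial time.

**Theorem 6.1 (Hardness of choosing the order).** *Fix $0<\delta<1$. Suppose that the input consists of $d$ and a regular pair $(\mathcal A,\mathbf r)$, where $\mathcal A$ has entries in $\{0,1\}$ and is given by its list of nonzero positions. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns an order $\mathbf p$ with*

$$\hat E_{\mathbf p}\le\max\{1,\,d-d^\delta\}\,\min_{\mathbf p'}\hat E_{\mathbf p'} .$$

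*Proof.* We reduce from 3-SAT, which is NP-complete [8]. Consider a formula with $\nu$ variables and $c\ge1$ clauses, and put $h=2\nu+c$ and $d=(h+1)^{\lceil1/\delta\rceil}$. Use one mode for each literal $\ell$, one for each clause $C$, and $d-h$ output modes $o$. Let $V_k=\{x_k,y_k\}$ and $t=1$, and let $Y$ be the set of all $y_o$. Take

- $2c+2$ copies of $\{x_\ell,y_{\neg\ell}\}$ for each literal $\ell$;
- two copies of $\{x_\ell,y_C\}$ whenever $\ell\in C$;
- two copies of $\{y_C\}\cup Y$ for each clause $C$;
- in each literal or clause mode $k$, the fewest loops that make $\deg y_k-\deg x_k=1$.

Let $K$ be the number of edges so far, and put $M=dK$. Add $2M$ copies of $Y$, and $2M+1$ loops at each $x_o$.

Every difference $\deg y_k-\deg x_k$ is initially odd. Edges other than loops have even multiplicity, so it stays odd until mode $k$ is processed. The system is therefore tie-free. It has polynomial size, and Lemma 4.1 converts it into a tensor in polynomial time.

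Suppose that the formula has a satisfying assignment. Process the true literals first. These steps do not affect one another, and they delete the vertices $x_\ell$. Each $y_C$ loses at least two edges, while $x_C$ loses none. Processing the clauses next thus deletes every $y_C$. Now $\deg y_o\le2M<\deg x_o$, so no $x_o$ is ever deleted. For any completion of this order,

$$\hat N_{\mathbf p}\le2M+K. \tag{6.1}$$

Conversely, suppose that some order deletes a vertex $y_o$, and consider the first such step. The copies of $Y$ are still present. Since $\deg y_o<2M+1$, all edges $\{y_C\}\cup Y$ have disappeared, so every $y_C$ was deleted earlier. Before its deletion, $y_C$ must have lost an edge. No vertex of $Y$ had yet been deleted, so some $x_\ell$ with $\ell\in C$ had been.

The vertices $x_\ell$ and $x_{\neg\ell}$ are never both deleted. Indeed, if $x_\ell$ is deleted first, then $y_{\neg\ell}$ loses $2c+2$ edges. As $y_\ell$ is kept, $x_{\neg\ell}$ loses at most $2c$ edges before its mode is processed, so that step deletes $y_{\neg\ell}$. The literals whose $x$-vertices are deleted are therefore consistent, and they satisfy the formula.

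Hence, for an unsatisfiable formula, every order deletes every $x_o$, and

$$\hat N_{\mathbf p}\ge(d-h)(2M+1). \tag{6.2}$$

The ratio of the bounds (6.2) and (6.1) exceeds

$$(d-h)\frac{2d}{2d+1}>d-h-1\ge d-d^\delta,$$

and $d-h-1\ge1$. An order with the stated guarantee thus violates (6.2) exactly when the formula is satisfiable. This can be checked in polynomial time by simulating the deletions. ∎

## 7. Conclusions

The squared error of the ST-MLSVD in its best order can exceed that of the T-MLSVD by any factor below $\lfloor(d+1)^2/4\rfloor/d$, and never by more than this constant. Among admissible ranks with $d\ge3$, the factor is one exactly when $d=3$ and one rank is the product of the other two. These are worst-case statements, and they are compatible with the favorable behavior observed in [10, 11].

The analysis has one consequence for practice. Drawing the first mode at random improves the guarantee relative to the T-MLSVD from $d-1$ to $\gamma_d\sim d/4$ in expectation, without any additional SVD. We have not determined the sharp constant at each fixed rank. At rank $(2,\dots,2)$, Theorems 3.2 and 4.4 place it between $d/22$ and $\gamma_d$ when $d\ge12$ is a multiple of 6.
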